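\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}

\def\<{\langle}
\def\>{\rangle}
\def\ve{\varepsilon}
\def\Ball{{\sf B}}
\def\cX{{\cal X}}
\def\cE{{\cal E}}
\def\cU{{\cal U}}
\def\cG{{\cal G}}
\def\hG{\widehat{G}}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\ind{{\mathbb I}}
\def\Var{{\rm Var}}
\def\de{{\rm d}}

\begin{document}

\title{Diffusive and Surface Bounds between Length and Time Scales\\ in Glassy Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inequalities of Montanari and Semerjian place the correlation time $\tau$ of a spin between $C_1\ell$ and $\exp\{C_2\ell^d\}$, where $\ell$ is the point-to-set length and both scales are defined by fixed correlation thresholds. We improve both sides under the original hypotheses: finitely many states per site, bounded degree, and a single-site dynamics that is local, reversible and permissive. For large $\ell$ we prove $\tau\ge C_1\ell^2$, and in the upper bound we replace the volume of the ball of radius $\ell$ in the exponent by its pathwidth. This gives $\tau\le\exp\{C_2\ell^{d-1}\}$ for finite range models in dimension $d\ge2$, and $\tau\le \exp\{C_2\ell\}$ on trees.

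Ising models with bounded interactions show that none of these exponents can be improved for the class as a whole. We also show that the logarithmic dependence on the threshold stated in the original upper bound is false in general, and has to be replaced by a power.
\end{abstract}

\section{Introduction}

The relaxation time of a glass former can grow by many orders of magnitude while its two-point static correlations barely change. A static length that does register the slowing down is the point-to-set length $\ell$. It is the radius of the smallest cavity whose center is nearly insensitive to an equilibrium configuration frozen outside \cite{BB}. For discrete spin systems, Montanari and Semerjian \cite{MS} related $\ell$ to the time $\tau$ at which the autocorrelation of a single spin falls below a fixed threshold. In $d$ dimensions their main theorem reads
\begin{equation}
C_1\,\ell\le\tau\le\exp\{C_2\,\ell^{d}\}\, .\label{eq:Old}
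\end{equation}
They suggested that the exponent on the left could at best be raised to $2$; see also the review \cite{FS}. We know of no later improvement of either inequality.

In this paper we prove that, under the same hypotheses and for large $\ell$,
\begin{equation}
C_1\,\ell^{2}\le\tau\le\exp\{C_2\,\ell^{d-1}\}\, .\label{eq:New}
\end{equation}
The lower bound holds for every local reversible single-site dynamics on a graph of bounded degree. The upper bound is for finite range interactions in dimension $d\ge 2$. As in \cite{MS}, it requires permissivity: each site has a state to which it can always jump at a rate bounded below. Read from right to left, Eq.~(\ref{eq:New}) says that in three dimensions the static length grows at least like $(\log\tau)^{1/2}$, rather than $(\log\tau)^{1/3}$. It is a rigorous form of the bound $\psi\le d-1$ on the barrier exponent, familiar from droplet theory \cite{FH}.

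The reasons behind (\ref{eq:New}) are as follows. Up to times of order $r$, a spin cannot tell whether the exterior of a cavity of radius $r$ has been frozen. Because of reversibility, the evolution up to time $t$ is well approximated by a linear combination of evolutions up to times of order $\sqrt t$. In equilibrium the freezing therefore goes unnoticed up to times of order $r^2$. For the upper bound, a cavity can be rearranged by sweeping an interface through it, at a cost proportional to its cross section. Releasing the exterior can only decrease a suitable time average of the autocorrelation.

On a general graph the role of the cross section is played by the pathwidth of the ball of radius $\ell$. When that ball is a tree, as it typically is in a large sparse random graph if $\ell$ is bounded, we get $\tau\le e^{C\ell}$. The volume bound is then doubly exponential in $\ell$. On expanders, width and volume are comparable, so there is no conflict with the low temperature example of \cite{MS}, where $\log\tau$ is of the order of the volume.

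Several earlier results and ideas are close to ours.
$(i)$ For the spectral gap $\gamma$, Berger, Kenyon, Mossel and Peres \cite{BKMP} showed that a uniformly positive gap forces exponential decay of point-to-set correlations. Gosset and Huang \cite{GH} bounded the correlation length of frustration-free Hamiltonians by $O(\gamma^{-1/2})$, using the detectability lemma and Chebyshev polynomials. From this, Masaoka, Soejima and Watanabe \cite{MSW1,MSW2} deduced the inequality $z\ge2$ for the dynamical exponent defined by the gap. These are lower bounds on $1/\gamma$, which can be arbitrarily larger than $\tau$, so they do not bound $\tau$ from below. Our inequality does imply $\ell=O(\gamma^{-1/2})$.
$(ii)$ Our lower bound combines disagreement percolation \cite{vdB}, as used in \cite{BKMP,MS}, with the Chebyshev expansion of a monomial \cite{NR}, which Carne \cite{Carne} applied to Markov chains. Diffusive localization estimates were obtained by other means for particular conservative dynamics \cite{JLQY,GGM}.
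$(iii)$ Bounds on the inverse gap of a finite system that are exponential in a width are well known. See \cite{Martinelli} for boxes, \cite{BKMP} for the cut-width, and \cite{DGM} for independent sets and pathwidth. Lemma~\ref{lemma:Poincare} adapts their canonical paths to permissive models. What we add is the passage from a cavity to the autocorrelation in a system of arbitrary size.

Section \ref{sec:Def} contains the definitions and the main theorem, and Section \ref{sec:Corr} a more precise version in terms of correlation functions. The examples of Section \ref{sec:Examples} show that the exponents are optimal. They also show that the prefactor of the upper bound in \cite{MS} needs correction. The two bounds are proved in Sections \ref{sec:Lower} and \ref{sec:Upper}, and the examples are analyzed in the Appendices. No result of \cite{MS} is assumed.

\section{Definitions and main result}
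\label{sec:Def}

\subsection{Graphical models and their width}

The setting is that of \cite{MS}. A finite factor graph has a set $V$ of variable nodes, or sites, and a set of function nodes. All nodes have degree at most $\Delta\ge1$, and $\partial a$ is the set of sites attached to the function node $a$. Two sites are \emph{adjacent} if they share a function node, so that a site has at most $\Delta^2$ neighbors. We write $\Ball_i(r)$ for the set of sites within distance $r$ of $i$ in this sense.

Each site carries a variable in a finite set $\cX$, and the equilibrium distribution is
\begin{equation}
\mu(x)=\frac1Z\prod_a\psi_a(x_{\partial a})\prod_{j\in V}\psi_j(x_j)\, ,\qquad \psi_a,\psi_j\ge0\, .\label{eq:mu}
\end{equation}
Observables are functions on the support $\Omega$ of $\mu$. We write $\<g\>$ for the mean under $\mu$, and $\|g\|=\<g^2\>^{1/2}$. For $U\subseteq V$, let $\Pi_U$ be the conditional expectation given $x_{V\setminus U}$. It is an orthogonal projection in $L^2(\mu)$.

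Given an ordering $v_1,\dots,v_n$ of $U$, let $S_k$ be the set of sites among $v_{k+1},\dots,v_n$ that are adjacent to one of $v_1,\dots,v_k$. The \emph{width} of $U$ is
\begin{equation}
W(U)=\min_{\rm orderings}\ \max_k\, |S_k|\, .\label{eq:Width}
\end{equation}
This is the vertex separation number of the graph induced on $U$, which is known to equal its pathwidth. Clearly $W(U)<|U|$.

\subsection{Glauber dynamics}

Each site has an independent Poisson clock of rate one. When the clock at $j$ rings, $x_j$ is replaced by a value $\xi$ drawn from a probability distribution $\kappa_j^x$. We call the resulting configuration $x^{j,\xi}$. The following conditions are all among the hypotheses of \cite{MS}.
\begin{itemize}
\item[(R)] \emph{Reversibility.} $\mu(x)\kappa_j^x(x'_j)=\mu(x')\kappa_j^{x'}(x_j)$ whenever $x$ and $x'$ agree off $j$.
\item[(L)] \emph{Locality.} $\kappa_j^x$ depends only on the restriction of $x$ to $\Ball_j(1)$.
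\item[(P)] \emph{Permissivity.} There are $\kappa_0>0$ and states $x_j^*\in\cX$ with $\kappa_j^x(x_j^*)\ge\kappa_0$ for all $j\in V$ and $x\in\Omega$.
\end{itemize}
Condition (R) is assumed throughout. It implies that the dynamics does not leave $\Omega$. Put
\[
H_jg(x)=\sum_\xi\kappa_j^x(\xi)\,[g(x)-g(x^{j,\xi})]\, ,\qquad H_U=\sum_{j\in U}H_j\, ,\qquad H=H_V\, .
\]
These operators are self-adjoint and non-negative, with quadratic forms
\begin{equation}
\cE_U(g)\equiv\<g\,H_Ug\>=\frac12\sum_{j\in U}\sum_{x,\xi}\mu(x)\kappa_j^x(\xi)\,[g(x)-g(x^{j,\xi})]^2\, ,\qquad \cE=\cE_V\, .\label{eq:Dirichlet}
\end{equation}
The semigroup of the dynamics is $P_t=e^{-tH}$. The semigroup of the dynamics with the exterior of $U$ frozen is $P_t^U=e^{-tH_U}$.

\subsection{Length and time scales and their relation}

As in \cite{MS}, let
\[
G_i(r)=\sup_{f,F}\big|\<fF\>-\<f\>\<F\>\big|\, ,\qquad
C_i(t)=\sup_f\big\{\<f\,P_tf\>-\<f\>^2\big\}\, .
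\]
Here $f$ is a function of $x_i$, $F$ is a function of the variables outside $\Ball_i(r)$, and $|f|,|F|\le1$. Both $G_i$ and $C_i$ are non-increasing. Moreover $G_i(r)=0$ once the ball exhausts the connected component of $i$, and $C_i$ is continuous. The two scales are
\[
\ell_i(\ve)=\min\{r\in\Z_{\ge0}:\,G_i(r)\le\ve\}\, ,\qquad \tau_i(\ve)=\inf\{t\ge0:\,C_i(t)\le\ve\}\, .
\]

\begin{thm}\label{thm:Main}
Let $i\in V$ and $\ve\in(0,1)$.

$(a)$ Assume {\rm (R)} and {\rm (L)}. With $\ell=\ell_i(\sqrt{2\ve})$ and $A=\log(6/\ve)$,
\begin{equation}
\tau_i(\ve)\ge\frac{\ell\,(\ell-A)}{45\,\Delta^2A}\, .\label{eq:MainLower}
\end{equation}
In particular $\tau_i(\ve)\ge\ell^2/(90\Delta^2A)$ if $\ell\ge2A$.

$(b)$ Assume {\rm (R)} and {\rm (P)}. With $\Ball=\Ball_i(\ell_i(\ve/2))$,
\begin{equation}
\tau_i(\ve)\le\frac4\ve\,|\Ball|\;\kappa_0^{-2W(\Ball)-1}\, .\label{eq:MainUpper}
\end{equation}
\end{thm}

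For comparison, Theorem 1 of \cite{MS} states, with the same ball $\Ball$, that
\begin{equation}
\frac{\ell_i(|\cX|\sqrt{2\ve})}{2e\Delta^2}\le\tau_i(\ve)\le1+\log(4/\ve)\,\big[\kappa_0(1-e^{-1})\big]^{-|\Ball|}\, ,\label{eq:MS}
\end{equation}
the lower bound being for lengths above $\log_2(2/\ve)$. At fixed $\ve$, Eq.~(\ref{eq:MainUpper}) implies the volume bound up to the values of the constants. Its prefactor $1/\ve$ is larger than the logarithm in (\ref{eq:MS}), but Proposition \ref{propo:Threshold} below shows that the logarithm is not correct.

If the spectral gap $\gamma$ is positive, then $\tau_i(\ve)\le A/\gamma$. Equation (\ref{eq:MainLower}) then gives $\ell_i(\sqrt{2\ve})\le A(1+7\Delta/\sqrt\gamma)$, which is the scaling found in \cite{GH}.

\begin{coro}\label{coro:Geometry}
Assume {\rm (R)} and {\rm (P)}, and let $\ve\in(0,1)$ and $\ell=\ell_i(\ve/2)$.

$(a)$ Suppose that $V\subset\Z^d$ with $d\ge2$, and that adjacent sites are within distance $\rho\in{\mathbb N}$ in the sup norm. Then
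\[
\tau_i(\ve)\le\ve^{-1}\exp\big\{K\log(2/\kappa_0)\,(1+\ell)^{d-1}\big\}\, ,\qquad K=K(d,\rho)\, .
\]

$(b)$ Suppose that the sites of $\Ball_i(\ell)$ and the function nodes attached to them span a tree. Then
\[
\tau_i(\ve)\le\ve^{-1}\exp\big\{K\log(2/\kappa_0)\,(1+\ell)\big\}\, ,\qquad K=K(\Delta)\, .
\]
\end{coro}

\subsection{Open problems}

The examples of Section \ref{sec:Examples} leave three questions open. First, the optimal power of $1/\ve$ in (\ref{eq:MainUpper}) lies between $1/2$ and $1$, and we do not determine it. Second, no exponent larger than $2$ works in the lower bound for all $\kappa_0$ and $\Delta$, but we do not exclude an exponent $2+c(\kappa_0,\Delta)$. Third, in our examples saturating the upper bound, $\ell$ is set by the size of the sample. It would be interesting to have translation invariant discrete models on all of $\Z^d$, with $\kappa_0$ bounded below, in which $\ell$ diverges and $\log\tau$ is of order $\ell^{d-1}$.

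\section{Inequalities between correlation functions}
\label{sec:Corr}

The natural static quantity for our arguments is the cavity overlap
\[
\hG_i(r)=\sup_f\,\Var\big(\Pi_{\Ball_i(r)}f\big)\, ,
\]
where again $f=f(x_i)$ and $|f|\le1$. It is called $G^{(3)}_i$ in \cite{MS}. If $F$ depends only on the exterior of $\Ball_i(r)$, it has the same covariance with $f$ as with $\Pi_{\Ball_i(r)}f$. The Cauchy-Schwarz inequality and the choice $F=\Pi_{\Ball_i(r)}f$ therefore give
\begin{equation}
G_i(r)^2\le\hG_i(r)\le G_i(r)\, .\label{eq:Equiv}
\end{equation}
Theorem \ref{thm:Main} is a consequence of the following comparison, in which $\hG_i$ appears with coefficient one on both sides.

\begin{propo}\label{propo:Corr}
For $U\subseteq V$ let $\Theta_U=2|U|\,\kappa_0^{-2W(U)-1}$. For every integer $r\ge0$ and every $t\ge0$,
\begin{equation}
\hG_i(r)-6\exp\left\{-\frac{(r+1)^2}{r+1+45\Delta^2t}\right\}\;\le\; C_i(t)\;\le\;\hG_i(r)+\frac{\Theta_{\Ball_i(r)}}{\Theta_{\Ball_i(r)}+t}\, .\label{eq:Sandwich}
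\end{equation}
The first inequality holds under {\rm (R)} and {\rm (L)}, and the second under {\rm (R)} and {\rm (P)}.
\end{propo}

\section{Examples: optimality of the bounds}
\label{sec:Examples}

Our examples are built from Ising models without field,
\[
\mu(\sigma)\propto\exp\Big\{\beta\sum_{uv}J_{uv}\sigma_u\sigma_v\Big\}\, ,\qquad \sigma_v\in\{\pm1\},\quad J_{uv}\in\{\pm1\}\, ,
\]
where the sum runs over the edges of a graph. Unless stated otherwise, $J\equiv1$ and the dynamics is the heat bath, $H_v=1-\Pi_{\{v\}}$. Conditions (R), (L), (P) then hold with $\kappa_0=(1+e^{2\beta\Delta})^{-1}$, and $C_i(t)=\<\sigma_iP_t\sigma_i\>$.

We begin with the lower bound. The Ising chain saturates it in both $\ell$ and $\ve$, up to an absolute constant. In that example $\kappa_0\to0$, so one might hope for a larger exponent with a constant depending on $\kappa_0$. A frustrated cylinder, which contains a single diffusing domain wall, rules this out.

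\begin{propo}\label{propo:SharpLower}
$(a)$ Let $\ve\le1/8$, and $\tanh\beta=e^{-1/\xi}$ with $\xi\ge1$. On a cycle of at least $\xi\log(1/\ve)$ sites, the length $\ell=\ell_i(\sqrt{2\ve})$ satisfies
\[
\ell+1\ge\frac\xi3\log(1/\ve)\, ,\qquad \tau_i(\ve)\le\frac{27\,(\ell+1)^2}{\log(1/\ve)}\, .
\]

$(b)$ For every $\zeta>2$ there are a fixed $\beta<\infty$ and a sequence of Ising models with $\Delta=4$ and couplings $\pm1$, each with a marked site $i$, such that $\ell_i(1/2)\to\infty$ and
\[
\tau_i(\ve)\big/\ell_i(1/2)^{\zeta}\to0\qquad\mbox{for every }\ve\in(0,1)\, .
\]
\end{propo}

Both parts of Corollary \ref{coro:Geometry} are saturated by low temperature ferromagnets. The corresponding facts for the inverse gap are known \cite{Thomas,BKMP}; we need them for $\tau_i$.

\begin{propo}\label{propo:SharpUpper}
In each of the following cases, for $\beta$ fixed and large enough, there is $c>0$ such that the stated bounds hold for all large $L$ and all $\ve\le1/2$.

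$(a)$ At the center of the box $\{-L,\dots,L\}^d$, $d\ge2$, with free boundary conditions, $\ell_i(\ve/2)\le dL$ and $\tau_i(\ve)\ge\exp\{cL^{d-1}\}$.

$(b)$ At the root of the binary tree of depth $L$, $\ell_i(\ve/2)\le L$ and $\tau_i(\ve)\ge e^{cL}$.
\end{propo}

Together with Corollary \ref{coro:Geometry}, this shows that at fixed $\ve$ the length $\ell=\ell_i(\ve/2)$ is of order $L$. Hence $\log\tau_i(\ve)$ is of order exactly $\ell^{d-1}$ in the first case and $\ell$ in the second.

The last example concerns the threshold. It uses rates that are not of heat bath form.

\begin{propo}\label{propo:Threshold}
There is $\kappa_0>0$ with the following property. For arbitrarily small values of $\ve$, there is a model with $|\cX|=2$, $\Delta=3$ and strictly positive weights, whose dynamics is irreducible and satisfies {\rm (R), (L), (P)}, and in which some site $i$ has
\[
G_i(0)=0\, ,\qquad \tau_i(\ve)\ge\frac{\ve^{-1/2}}{\log^5(1/\ve)}\, .
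\]
\end{propo}

Here $\Ball=\{i\}$, so the upper bound in (\ref{eq:MS}) fails for small $\ve$, and no change of its constants repairs it. The proof in \cite{MS} conditions on the whole trajectory outside the ball, and then treats the interior as a Markov chain driven by a prescribed boundary condition. The rates outside the ball depend on the interior, however, so the conditioning changes the law of the interior. Our proof of the upper bound does not condition on trajectories.

\section{Proof of the lower bound in Theorem \ref{thm:Main}}
\label{sec:Lower}

Assume (R) and (L). Fix $f=f(x_i)$ with $|f|\le1$ and an integer $r\ge0$, and write $\Ball=\Ball_i(r)$ and $R=r+1$. We first recall the usual ballistic estimate.

\begin{lemma}\label{lemma:Ballistic}
For all $s\ge0$ and $x\in\Omega$, $\;|P_sf(x)-P^\Ball_sf(x)|\le2\,(e\Delta^2s/R)^R$.
\end{lemma}
\begin{proof}
Attach an independent uniform random variable to each ring. By (L), an update at $j$ can be realized as a function of this variable and of the configuration on $\Ball_j(1)$. Run the two dynamics from $x$ with the same clocks and the same variables, the second one ignoring the rings outside $\Ball$.

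When the two copies first disagree at a site $j\in\Ball$, the clock at $j$ rings, and they must already disagree at an adjacent site. Suppose that they disagree at $i$ at time $s$, and trace first disagreements backwards. The tracing cannot stop inside $\Ball$. It therefore produces a self-avoiding path $i=j_0,j_1,\dots,j_r$ whose clocks ring at times $s\ge s_0>s_1>\dots>s_r$. There are at most $\Delta^{2r}$ paths, and each has this property with probability at most $s^R/R!\le(es/R)^R$.
\end{proof}

The next lemma is the classical approximation of \cite{NR,Carne}, together with a bound on the coefficients.

\begin{lemma}\label{lemma:Cheb}
For all integers $n,m\ge1$ there is a polynomial $p(u)=\sum_{k=0}^ma_ku^k$ such that
\[
\sup_{u\in[0,1]}|u^n-p(u)|\le2e^{-m^2/n}\, ,\qquad\sum_{k=0}^m|a_k|\le6^m\, .
\]
\end{lemma}
\begin{proof}
Let $T_k$ be the Chebyshev polynomials, and let $2Y$ be a sum of $2n$ independent uniform signs, so that $Y$ is an integer. For $u=\cos^2\theta$ we have
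\[
u^n=\cos^{2n}\theta=\E\cos(2Y\theta)=\E\,T_{|Y|}(2u-1)\, .
\]
Take $p(u)=\E[T_{|Y|}(2u-1)\,\ind(|Y|\le m)]$. Since $|T_k|\le1$ on $[-1,1]$, the error is at most $\prob(|Y|>m)$, and this is at most $2e^{-m^2/n}$ by Hoeffding's inequality. All roots of $T_k(2u-1)$ are real and positive, so its coefficients alternate in sign. Their absolute values therefore add up to $|T_k(-3)|\le(3+2\sqrt2)^k\le6^k$.
\end{proof}

We apply this polynomial to the evolution over a short time step. The step is chosen so that the decay in Lemma \ref{lemma:Ballistic} beats the growth of the coefficients.

\begin{lemma}\label{lemma:Diffusive}
For all $t\ge0$,
\[
\|P_tf-P_t^\Ball f\|\le6\exp\left\{-\frac{R^2}{R+45\Delta^2t}\right\}\, .
\]
\end{lemma}
\begin{proof}
We may assume $t>0$. Let $n=\lceil45\Delta^2t\rceil$ and $h=t/n\le1/(45\Delta^2)$. Take $p$ from Lemma \ref{lemma:Cheb} with $m=R$. The operator $P_h$ is self-adjoint with spectrum in $[0,1]$, and $P_t=(P_h)^n$. Hence $P_t-p(P_h)$ has operator norm at most $2e^{-R^2/n}$. The same is true of $P^\Ball_t-p(P^\Ball_h)$. It follows that
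\[
\|P_tf-P_t^\Ball f\|\le4e^{-R^2/n}+\sum_{k=0}^R|a_k|\,\|P_{kh}f-P_{kh}^\Ball f\|\, .
\]
By Lemma \ref{lemma:Ballistic}, each norm in the sum is at most $2(e\Delta^2h)^R\le2(e/45)^R$. Since $6e^2<45$, the sum is at most $2(6e/45)^R\le2e^{-R}$. Finally, both $n$ and $R$ are at most $R+45\Delta^2t$.
\end{proof}

Let $\bar f=f-\<f\>$, so that $\|\bar f\|\le1$. The operator $P_t^\Ball$ is self-adjoint and non-negative, and it is the identity on the range of $\Pi_\Ball$. Thus $P_t^\Ball\ge\Pi_\Ball$ as quadratic forms, and
\[
\Var(\Pi_\Ball f)=\<\bar f\,\Pi_\Ball\bar f\>\le\<\bar f\,P_t^\Ball\bar f\>\le\<\bar f\,P_t\bar f\>+\|P_tf-P_t^\Ball f\|\, .
\]
Applying Lemma \ref{lemma:Diffusive} and taking the supremum over $f$ proves the first inequality in (\ref{eq:Sandwich}).

To deduce (\ref{eq:MainLower}) we may assume that $\ell=\ell_i(\sqrt{2\ve})\ge1$ and that $\tau=\tau_i(\ve)$ is finite. By (\ref{eq:Equiv}), $\hG_i(\ell-1)\ge G_i(\ell-1)^2>2\ve$, whereas $C_i(\tau)\le\ve$. The inequality just proved gives
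\[
\ve<6\exp\left\{-\frac{\ell^2}{\ell+45\Delta^2\tau}\right\}\, ,
\]
that is, $\ell^2<A(\ell+45\Delta^2\tau)$. This implies (\ref{eq:MainLower}).\qed

\section{Proof of the upper bound in Theorem \ref{thm:Main}}
\label{sec:Upper}

Assume (R) and (P), and write $x^{j,*}$ for $x^{j,x_j^*}$. The first step is a Poincar\'e inequality inside a cavity. Hard constraints are allowed, so the interface that we sweep through the cavity is made of sites in the permitted state.

\begin{lemma}\label{lemma:Poincare}
For every non-empty $U\subseteq V$ and every $g$, $\;\|g-\Pi_Ug\|^2\le\Theta_U\,\cE_U(g)$.
\end{lemma}
\begin{proof}
For $x\in\Omega$ and $j\in V$, conditions (P) and (R) give
\[
\kappa_0\sum_\xi\mu(x^{j,\xi})\le\sum_\xi\mu(x^{j,\xi})\,\kappa_j^{x^{j,\xi}}(x_j^*)=\mu(x^{j,*})\, .
\]
So the state $x_j^*$ has conditional probability at least $\kappa_0$ given all the other variables. By averaging, the same holds given any subset of them.

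Fix a configuration of positive probability outside $U$, and let $\nu$ be the conditional law on $U$. Call a partition $(I,S,J)$ of $U$ \emph{screened} if no site of $I$ is adjacent to a site of $J$. By (\ref{eq:mu}), the variables in $I$ and in $J$ are then independent under $\nu$ given those in $S$. Using the previous paragraph once for each site of $S$ in each factor of the numerator, we get
\begin{equation}
\nu(y_I,x_S^*,x_J)=\frac{\nu(y_I,x_S^*)\,\nu(x_S^*,x_J)}{\nu(x_S^*)}\ge\kappa_0^{2|S|}\,\nu(y_I)\,\nu(x_J)\, .\label{eq:Density}
\end{equation}
Let $x$ and $y$ be independent samples of $\nu$, and associate to the partition the configuration $z=(y_I,x_S^*,x_J)$. Equation (\ref{eq:Density}) says that the law of $z$ is bounded by $\kappa_0^{-2|S|}\nu$. In particular $z$ is almost surely in the support of $\nu$.

Take an ordering $v_1,\dots,v_n$ achieving $W=W(U)$ in (\ref{eq:Width}). Set $S_0=\emptyset$, and note that $S_{k-1}\subseteq S_k\cup\{v_k\}$. Start from the partition $(\emptyset,\emptyset,U)$. For $k=1,\dots,n$, first move the sites of $(S_k\cup\{v_k\})\setminus S_{k-1}$ from $J$ to $S$, one at a time, and then move $v_k$ from $S$ to $I$. After stage $k$ we have $I=\{v_1,\dots,v_k\}$ and $S=S_k$, and all the partitions met along the way are screened.

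The associated configurations lead from $x$ to $y$ in $2n$ steps, two for each site. A step involving $v$ joins $z$ and $z^{v,*}$, where $z$ belongs to the one of the two partitions in which $v\notin S$. That partition has $|S|\le W$. By Cauchy-Schwarz and (\ref{eq:Density}),
\[
\Var_\nu(g)=\frac12\,\E\,[g(x)-g(y)]^2\le2n\,\kappa_0^{-2W}\sum_{v\in U}\sum_z\nu(z)\,[g(z)-g(z^{v,*})]^2\, .
\]
Now average over the configuration outside $U$. The left side becomes $\|g-\Pi_Ug\|^2$. In (\ref{eq:Dirichlet}), each unordered pair of distinct configurations $\{z,z^{v,*}\}$ appears twice, with the same weight $\mu(z)\kappa_v^z(x_v^*)\ge\kappa_0\mu(z)$. The averaged double sum is therefore at most $\cE_U(g)/\kappa_0$.
\end{proof}

The second step is to release the exterior. As quadratic forms, Lemma \ref{lemma:Poincare} gives
\[
H\ge H_U\ge\Theta_U^{-1}(1-\Pi_U)\, .
\]
The exponential does not respect operator inequalities, but inversion reverses the order of positive definite operators. Since $e^{-u}\le(1+u)^{-1}$ for $u\ge0$, we obtain
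\[
P_t\le(1+tH)^{-1}\le\Big(1+\frac t{\Theta_U}(1-\Pi_U)\Big)^{-1}=\Pi_U+\frac{\Theta_U}{\Theta_U+t}\,(1-\Pi_U)\, .
\]
Evaluate these forms at $\bar f=f-\<f\>$, with $U=\Ball_i(r)$, and take the supremum over $f$. This proves the second inequality in (\ref{eq:Sandwich}).

For $r=\ell_i(\ve/2)$, Eq.~(\ref{eq:Equiv}) gives $\hG_i(r)\le\ve/2$. Hence $C_i(t)\le\ve$ at $t=2\Theta_{\Ball_i(r)}/\ve$, which is (\ref{eq:MainUpper}).\qed

\begin{proof}[Proof of Corollary \ref{coro:Geometry}]
$(a)$ The ball $\Ball=\Ball_i(\ell)$ lies in a cube of side $2\rho\ell+1$. Order it lexicographically. The first coordinate of a site of $S_k$ exceeds that of $v_k$ by an integer in $[0,\rho]$. So $W(\Ball)\le(\rho+1)(2\rho\ell+1)^{d-1}$, while $|\Ball|\le(2\rho\ell+1)^d$.

$(b)$ Explore the tree depth first from $i$, and list each site when the exploration of its descendants ends. Let $u$ be an unlisted site adjacent to a listed one, just after $v_k$ has been listed. Then $u$ is either the parent of the listed site, or hangs with it from the same function node. In the first case $u$, and in the second case that function node, is still being explored, and so lies on the path from $i$ to $v_k$. Thus $u$ is attached to one of the at most $\ell$ function nodes on this path. So $W(\Ball)\le\Delta\ell$, while $|\Ball|\le(1+\Delta^2)^\ell$.

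In both cases the claim follows from (\ref{eq:MainUpper}).
\end{proof}

\appendix

\section{Proof of Proposition \ref{propo:SharpLower}}

In the Appendices we put $q=e^{-2\beta}$, and $\cU(\sigma)$ is the set of edges $uv$ with $J_{uv}\sigma_u\sigma_v=-1$. Thus $\mu(\sigma)\propto q^{|\cU(\sigma)|}$. We write $\sigma^S$ for $\sigma$ flipped on the set $S$, and $\partial S$ for the set of edges with exactly one endpoint in $S$.

\subsection{The chain}

As observed by Glauber \cite{Glauber}, $H\sigma_j=\sigma_j-\frac12\tanh(2\beta)(\sigma_{j-1}+\sigma_{j+1})$. The span of the spins is therefore invariant under $H$, and the eigenvalues on it are at least
\[
1-\tanh2\beta=1-\frac1{\cosh(1/\xi)}\ge\frac1{3\xi^2}\, .
\]
Hence $\tau_i(\ve)\le3\xi^2\log(1/\ve)$.

On a cycle of $N$ sites, with $\theta=\tanh\beta$, one has $\<\sigma_0\sigma_k\>=(\theta^k+\theta^{N-k})/(1+\theta^N)\ge e^{-k/\xi}$. So either $\ell+1>N/2$, or $e^{-(\ell+1)/\xi}\le G_i(\ell)\le\sqrt{2\ve}\le\ve^{1/3}$. In both cases $\ell+1\ge\frac\xi3\log(1/\ve)$. Eliminating $\xi$ proves $(a)$.

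\subsection{The frustrated cylinder}

Fix $q\le1/100$ with $9\,(18q)^{\zeta-2}<1$. Let $w\to\infty$ and $L=\lfloor(18q)^{-w}\rfloor$. The graph is the square lattice on $(\Z/L\Z)\times\{1,\dots,w\}$, with $L$ columns and $w$ rows, each row being a cycle. Put $J=-1$ on the $w$ edges between columns $L-1$ and $0$, and $J=1$ elsewhere. Let $i=(0,1)$. We show that, for fixed $\ve$ and large $w$,
\begin{equation}
\ell_i(1/2)\ge\lfloor L/10\rfloor\, ,\qquad\tau_i(\ve)\le\frac{L^2\,w\,9^w}{q\,\ve}\, .\label{eq:Cylinder}
\end{equation}
This implies $(b)$, because $w9^w/L^{\zeta-2}\to0$ by the choice of $q$.

\medskip\noindent\underline{Walls.}
Consider the edge sets that contain an even number of edges of every plaquette. Call such a set \emph{odd} if it contains an odd number of edges of every row, and \emph{even} if it contains an even number. The plaquettes and one row generate all cycles modulo $2$. Therefore $\sigma\mapsto\cU(\sigma)$ is two-to-one onto the odd sets. In particular, the law of $\cU$ is invariant under rotations of the cylinder.

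Identify each edge with the dual edge crossing it. The dual edges crossing the bottom and top rows have one free end each. A \emph{wall} is a self-avoiding dual path from a bottom end to a top end. An \emph{arc} is one that joins two bottom ends. Walls are odd and have length at least $w$, and arcs are even. At most $3^{m-1}$ such paths of length $m$ start at a given end.

The set $\cU$ has even degree at every plaquette, so it splits into edge-disjoint cycles and self-avoiding paths between free ends. It uses an odd number of bottom ends, and therefore always contains a wall.

Let $\gamma_0$ be a fixed straight wall, of length $w$. The injections $\cU\mapsto\cU\setminus\gamma$ and $\cU\mapsto(\cU\setminus\gamma)\triangle\gamma_0$ give, respectively,
\begin{equation}
\prob(\gamma\subseteq\cU)\le q^{|\gamma|}\quad(\gamma\mbox{ even})\, ,\qquad\prob(\gamma\subseteq\cU)\le q^{|\gamma|-w}\quad(\gamma\mbox{ odd})\, .\label{eq:Peierls}
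\end{equation}
Let $\cG$ be the event that $\cU$ contains neither a wall longer than $2w$ nor two edge-disjoint walls. The union of two edge-disjoint walls is even. Thus
\begin{equation}
\prob(\cG^c)\le\sum_{m>2w}L3^{m-1}q^{m-w}+\Big(\sum_{m\ge w}L3^{m-1}q^m\Big)^2\le L(9q)^w+\big(L(3q)^w\big)^2\le2^{1-w}\, .\label{eq:Good}
\end{equation}

\medskip\noindent\underline{The length.}
Let $k=\lfloor L/10\rfloor$ and $j=(k,1)$, and let $I$ be the set of the $k$ bottom edges between $i$ and $j$. If $\sigma_i\ne\sigma_j$, then $|\cU\cap I|$ is odd. In that case $\cU$ contains either an arc with exactly one end in $I$, or a wall starting in $I$.

Such an arc, if it has length $m$, starts at one of the at most $2m$ edges of $I$ nearest to its extremities. By (\ref{eq:Peierls}), the first possibility has probability at most $\sum_m2m\,3^{m-1}q^m=2q/(1-3q)^2<0.03$.

On $\cG$, any two walls in $\cU$ share an edge and have length at most $2w$, so their starting points are within distance $4w$. Hence at most $k+8w$ of the $L$ rotations of $I$ contain the starting point of a wall. By rotation invariance, the second possibility has probability at most $(k+8w)/L+2^{1-w}$.

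For large $w$ it follows that $\prob(\sigma_i\ne\sigma_j)\le1/5$. So $G_i(k-1)\ge\<\sigma_i\sigma_j\>\ge3/5$, which proves the first half of (\ref{eq:Cylinder}).

\medskip\noindent\underline{The time.}
We join $\sigma$ to $-\sigma$ by carrying a wall once around the cylinder.

Fix a wall $\gamma$. A closed walk that does not cross $\gamma$ has winding number zero. So the column index has an integer-valued lift $\phi$ with the following property: along edges outside $\gamma$, it increases by one at each step to the right and is constant on vertical steps. Order the sites lexicographically by the pair $(\phi,\mbox{row})$. This order depends only on $\gamma$ and on the chosen lift.

Let $S$ be an initial segment of the order. Then $\partial S\setminus\gamma$ contains at most one vertical edge, and at most one edge in each row. A row is a cycle, so it contains an even number of edges of $\partial S$. Every row that meets $\partial S\setminus\gamma$ therefore also meets $\partial S\cap\gamma$. Hence $|\partial S\setminus\gamma|\le|\partial S\cap\gamma|+1$. Since $\cU(\sigma^S)=\cU(\sigma)\triangle\partial S$, we conclude that
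\begin{equation}
\gamma\subseteq\cU(\sigma)\quad\Longrightarrow\quad\mu(\sigma)\le q^{-1}\mu(\sigma^S)\, .\label{eq:Barrier}
\end{equation}

Flip the $Lw$ spins in the given order. Each site is flipped once, and $\sigma\mapsto\sigma^S$ is injective for each $S$. By Cauchy-Schwarz and (\ref{eq:Barrier}), every $g$ satisfies
\begin{align*}
\sum_{\sigma:\,\gamma\subseteq\cU(\sigma)}\mu(\sigma)\,[g(\sigma)-g(-\sigma)]^2
&\le\frac{Lw}q\sum_v\sum_\sigma\min\{\mu(\sigma),\mu(\sigma^{\{v\}})\}\,[g(\sigma)-g(\sigma^{\{v\}})]^2\\
&\le\frac{4Lw}q\,\cE(g)\, .
\end{align*}
In the last step we used that the heat bath weight in (\ref{eq:Dirichlet}) of two configurations with probabilities $a$ and $b$ is $ab/(a+b)\ge\frac12\min\{a,b\}$.

Take $g=P_{t/2}\sigma_i$. Then $g(-\sigma)=-g(\sigma)$, $|g|\le1$, and $\cE(g)\le\sup_{\lambda\ge0}\lambda e^{-\lambda t}=1/(et)$. Sum the last display over the walls of length at most $2w$. There are at most $L9^w$ of them, and on $\cG$ at least one is contained in $\cU$. Using (\ref{eq:Good}) we get
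\[
C_i(t)=\<g^2\>\le2^{1-w}+\frac{L^2w9^w}{e\,q\,t}\, .
\]
Once $2^{1-w}\le\ve/2$, this gives the second half of (\ref{eq:Cylinder}).\qed

\section{Proof of Proposition \ref{propo:SharpUpper}}

The bounds on $\ell_i$ hold because the corresponding balls contain all the sites. It is enough to bound $\tau_i(1/2)$ from below. Write $g=P_{t/2}g+(g-P_{t/2}g)$ and use $(1-e^{-u})^2\le u$. This gives, for every $g$,
\begin{equation}
\<\sigma_ig\>\le\sqrt{C_i(t)}\;\|g\|+\sqrt{t\,\cE(g)}\, .\label{eq:Test}
\end{equation}

\medskip\noindent\underline{The box.}
We use a Peierls argument in the spirit of \cite{Thomas}. The letter $K$ denotes constants that depend only on $d$, and $N=(2L+1)^d$.

Say that two edges \emph{touch} if they lie in a common plaquette, and call the connected components of $\cU(\sigma)$ under this relation \emph{contours}. A contour $\gamma$ contains an even number of edges of every plaquette. It is therefore the edge boundary of a unique set ${\rm int}\,\gamma$ of fewer than $N/2$ sites. The edge-isoperimetric inequality in the box \cite{BL} states that $|S|\le K|\partial S|^{d/(d-1)}$ whenever $|S|\le N/2$. Thus $|{\rm int}\,\gamma|\le K|\gamma|^{d/(d-1)}$. Flipping the interior shows that $\gamma$ occurs with probability at most $q^{|\gamma|}$. At most $K^m$ possible contours of size $m$ contain a given edge.

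The sign
\begin{equation}
g(\sigma)=\sigma_u\prod_{\gamma\ {\rm contour\ of}\ \sigma}(-1)^{\ind(u\in{\rm int}\,\gamma)}\label{eq:Sea}
\end{equation}
is the same for two adjacent sites $u$, and so does not depend on $u$. A contour of size $m$ whose interior contains $i$ has an edge within distance $Km^2$ of $i$. Hence, for $\beta$ large,
\[
\prob(g\ne\sigma_i)\le\sum_{m\ge1}Km^{2d}(Kq)^m\le1/20\, ,\qquad\mbox{so that}\qquad\<\sigma_ig\>\ge9/10\, .
\]

The configurations $\sigma$ and $\sigma^{\{v\}}$ have the same contours, except for those that contain or touch an edge at $v$. There are at most $K$ of these. Suppose that they all have size at most $c_0L^{d-1}$, with $c_0=c_0(d)$ small enough. Their interiors then cover at most $L^d$ sites. Evaluating (\ref{eq:Sea}) at an uncovered site $u\ne v$ gives $g(\sigma)=g(\sigma^{\{v\}})$. So a flip can change $g$ only if one of the two configurations has a larger contour. By (\ref{eq:Dirichlet}) and (R),
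\[
\cE(g)\le4N\cdot dN\sum_{m>c_0L^{d-1}}(Kq)^m\le e^{-2cL^{d-1}}
\]
for some $c>0$, when $\beta$ and $L$ are large. At $t=e^{cL^{d-1}}$, Eq.~(\ref{eq:Test}) gives $\sqrt{C_i(t)}\ge9/10-o(1)$. Thus $C_i(t)>1/2$ for large $L$.

\medskip\noindent\underline{The tree.}
Let $\theta=\tanh\beta$, with $\lambda\equiv2\theta^2\ge3/2$. Two spins at distance $k$ have correlation $\theta^k$. Following \cite{BKMP}, we use the magnetization of the leaves, $g=(2\theta)^{-L}\sum_{v\ {\rm leaf}}\sigma_v$. Then
\[
\<\sigma_ig\>=1\, ,\qquad\|g\|^2=\lambda^{-L}+\frac12\sum_{k=0}^{L-1}\lambda^{-k}\le\frac32\, ,\qquad\cE(g)\le2\lambda^{-L}\, .
\]
If $C_i(t)\le1/2$, Eq.~(\ref{eq:Test}) gives $1\le\sqrt3/2+(2t\lambda^{-L})^{1/2}$. Hence $\tau_i(1/2)\ge\lambda^L/120$.\qed

\section{Proof of Proposition \ref{propo:Threshold}}

We attach a statically independent spin to a slow ferromagnet, and couple the two through their rates only.

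\medskip\noindent\underline{The model.}
Take the binary tree of Proposition \ref{propo:SharpUpper}$(b)$, at fixed $\beta$, and call its root $j$. In this Appendix $H$ and $P_t$ refer to its heat bath dynamics, and $c(t)=\<\sigma_jP_t\sigma_j\>$. The function $c$ is convex and decreases to zero. Given any $t_0>e^2$, choose the depth so large that $c(t_0)>1/2$. Since $\int_{t_0}^\infty\de t/(t\log^2t)=1/\log t_0<1/2$, there is $t\ge t_0$ with
\begin{equation}
|c'(t)|\ge\frac1{t\log^2t}\, .\label{eq:Slope}
\end{equation}
Fix this $t$.

Add a spin $\sigma_i$, joined to $j$ by a function node with $\psi\equiv1$. It is uniform and independent of the other spins, so $G_i(0)=0$. With $H_i=1-\Pi_{\{i\}}$, define
\[
H^{a,b}=H+H_i+a\,\sigma_jH_i+b\,\sigma_iH_j\, .
\]
For $a,b\in[-\frac12,\frac12]$, the semigroup $e^{-sH^{a,b}/2}$ describes the following dynamics. At each ring, a heat bath move is performed with probability $(1+a\sigma_j)/2$ at $i$, with probability $(1+b\sigma_i)/2$ at $j$, and with probability $1/2$ elsewhere. These probabilities are at least $1/4$ and do not depend on the spin being updated. So the dynamics is irreducible and satisfies (R), (L), (P), with $\kappa_0$ depending only on $\beta$. Its autocorrelation at $i$ obeys
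\begin{equation}
C_i(4t)=\big\|e^{-tH^{a,b}}\sigma_i\big\|^2\ge\Psi(a,b)^2\, ,\qquad\Psi(a,b)\equiv\big\<\sigma_j\,e^{-tH^{a,b}}\sigma_i\big\>\, .\label{eq:Psi}
\end{equation}

\medskip\noindent\underline{The mixed derivative.}
The operators $H$ and $H_i$ commute. Moreover $H_i\sigma_i=\sigma_i$ and $H\sigma_i=H_j\sigma_i=0$. In the second order Duhamel expansion, the term in which $\sigma_iH_j$ acts first therefore vanishes. The other term gives
\[
\partial_a\partial_b\Psi(0,0)=\int_{s_1,s_2\ge0,\ s_1+s_2\le t}e^{-s_1-s_2}\,\big\<(P_{s_3}\sigma_j)\,H_j(P_{s_2}\sigma_j)\big\>\,\de s_1\,\de s_2\, ,\qquad s_3=t-s_1-s_2\, .
\]

Let $Dg=\frac12[g(\sigma^{j,+})-g(\sigma^{j,-})]$, and let $\chi\ge0$ be the conditional variance of $\sigma_j$ given the other spins. Then $\<g_1H_jg_2\>=\<\chi\,Dg_1\,Dg_2\>$. Under the monotone coupling of the ferromagnet, two copies that differ initially only at $j$ remain ordered. They still differ at $j$ if its clock has not rung. Hence $DP_s\sigma_j\ge e^{-s}$. Since $D\sigma_j=1$ and $H_j\sigma_j=H\sigma_j$, we obtain
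\[
\big\<(P_{s_3}\sigma_j)\,H_j(P_{s_2}\sigma_j)\big\>\ge e^{-s_2}\big\<(P_{s_3}\sigma_j)\,H\sigma_j\big\>=e^{-s_2}|c'(s_3)|\ge e^{-s_2}|c'(t)|\, .
\]
Restricting the integral to $s_1,s_2\le1$ and using (\ref{eq:Slope}),
\begin{equation}
\partial_a\partial_b\Psi(0,0)\ge\frac1{4t\log^2t}\, .\label{eq:Mixed}
\end{equation}

\medskip\noindent\underline{From the derivative to the values.}
The function $\Psi$ is entire. For complex $a,b$ with $|a|,|b|\le1$, the Hermitian part of $H^{a,b}$ is $H^{{\rm Re}\,a,{\rm Re}\,b}\ge0$. So $e^{-tH^{a,b}}$ is a contraction and $|\Psi|\le1$. By Cauchy's estimate, all Taylor coefficients of $\Psi$ at the origin have modulus at most one. Truncating the series at degree $n$ in each variable thus causes an error of at most $4\cdot2^{-n}$ on the real square $[-\frac12,\frac12]^2$.

Let $M$ be the maximum of $|\Psi|$ on this square. Bernstein's inequality states that $|p'(0)|\le2n\max_{[-1/2,1/2]}|p|$ for a polynomial $p$ of degree at most $n$. Applying it to the truncated series in each variable gives
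\[
\partial_a\partial_b\Psi(0,0)\le4n^2\,(M+4\cdot2^{-n})\, .
\]
Take $n=\lceil2\log_2t\rceil$ and compare with (\ref{eq:Mixed}). For $t_0$ large we get $M\ge c_1/(t\log^4t)$, with an absolute constant $c_1>0$.

Choose $(a,b)$ achieving $M$, and put $\ve=t^{-2}(\log t)^{-9}$. For $t_0$ large, Eq.~(\ref{eq:Psi}) gives $C_i(4t)>\ve$. Therefore $\tau_i(\ve)\ge4t\ge\ve^{-1/2}/\log^5(1/\ve)$. Since $t_0$ was arbitrary, $\ve$ can be made arbitrarily small.\qed

\end{document}
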